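# EXACT ASYMPTOTIC CAPACITY AND SAMPLE GAIN OF ONE-LAYER PARAMETERIZED GROUP EQUIVARIANT CNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameterized group equivariant CNNs rotate a continuous filter and then sample it on the pixel grid. The sampled rotations usually do not form a group, so the known factor-$|G|$ gain from invariance does not apply. We determine what replaces this factor for networks with one convolutional layer of unlimited width and average pooling.

Every filter basis defines a matrix over a group ring. Let $\rho$ be its von Neumann rank, and let $r$ be the largest rank of the sampled basis. With a polynomial activation of degree $k$, the VC dimension is $\rho\binom{k+r}{r}+O(k^{r-1})$. With ReLU activation, in regression of sufficiently smooth Sobolev functions on an ellipsoid, weight sharing asymptotically multiplies the sample size by at most $1/\rho$. The factor is exactly $1/\rho$ when the filter responses have the same covariance at all positions and orientations.

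For a cyclic rotation group $G$ and odd kernel size, $1/\rho=|G|$ for circular harmonic bases that contain frequency one and have independent samples. For the Fourier basis, $1/\rho=\gcd(|G|,4)$. The main tool is a Lück approximation theorem, with optimal error, for the action of any finitely generated complex linear group on polynomials.

## 1 INTRODUCTION

A basic task of learning theory is to measure how much data an architectural prior saves. For exact symmetries the answer is known. In nonparametric regression, invariance under a finite group $G$ of isometries multiplies the effective sample size by $|G|$ (Bietti et al., 2021; Tahmasebi & Jegelka, 2023).

The only rotations that preserve a square grid are the quarter turns used by Cohen & Welling (2016). Parameterized group equivariant CNNs (PG-CNNs) reach other angles by expanding each filter in continuous basis functions, which are rotated and then sampled. Two standard choices are circular harmonics (Weiler et al., 2018) and Fourier series (Xie et al., 2022).

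Anonymous (2027) asked how this choice affects generalization. That paper proves covering-number bounds, with a factor $1/|G|$ in the parameter count, and compares the two bases through their spectral norms. A comparison of upper bounds cannot show that a basis changes the number of samples required. The theory of exact symmetries cannot decide this either. Two sampled rotations by $45^\circ$ need not compose to a quarter turn, and the group they generate may be infinite and noncompact.

We answer the question for networks with one convolutional layer of unlimited width. Our contributions are as follows.

- **An exact capacity formula for every basis.** For polynomial activations of growing degree, the leading coefficient of the capacity is the von Neumann rank $\rho$ of an explicit matrix (Theorem 4.2). The gain $1/\rho$ is rational and at most $|G|$.
- **Sharp minimax risk for ReLU networks.** For sufficiently smooth Sobolev regression on an ellipsoid, $\rho$ gives an asymptotic lower bound for every basis. The bound is attained, including its constant, when all filter responses have the same covariance (Theorem 4.3).
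- **A separation of harmonic and Fourier bases.** Their gains are $|G|$ and $\gcd(|G|,4)$, under the conditions of Theorem 4.5. Two bases that represent the same unrotated filters can therefore differ in asymptotic sample complexity by an arbitrarily large factor (Corollary 4.6).
- **A rank approximation theorem.** On polynomials of degree at most $k$, the normalized rank of a matrix over the group ring of a complex linear group is its von Neumann rank plus $O(1/k)$ (Theorem 4.1). The proof also covers irreducible representations of semisimple groups with trivial centre (Theorem A.4).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 RELATED WORK

**Generalization of equivariant networks.** Behboodi et al. (2022) give PAC-Bayesian bounds, and Sepliarskaia et al. (2024) bound the VC dimension at finite width. Hendi et al. (2026) study the geometry of polynomial group convolutional networks. The closest statistical results are those of Bietti et al. (2021), Mei et al. (2021) and Tahmasebi & Jegelka (2023). They quantify the gain from a group action by counting invariant polynomials or eigenfunctions, and we follow this counting strategy. For inexact symmetries, Bietti et al. (2021) and Petrache & Trivedi (2023) give upper bounds on the risk. Xie et al. (2022) and Fu et al. (2024) bound the equivariance error of sampled filters. None of these works determines the gain from arbitrary linear weight sharing.

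**Approximation of von Neumann ranks.** Lück (1994) showed that ranks in finite quotients converge to the von Neumann rank. Farkas & Linnell (2006) connected this limit to Iwasawa algebras. Guerrero Sánchez & Souza (2024) conjectured an analogue for algebraic representations of growing weight. Building on Fu (2024), they proved it for products of copies of $\mathrm{SL}_2$.

We borrow from this work the reduction to a single element of an Iwasawa algebra. Our new estimate is Lemma A.2, which bounds the kernel of such an element in any number of variables. Its nonvanishing step is an elementary relative of the faithfulness theorem of Ardakov & Wadsley (2014).

## 3 BACKGROUND

### 3.1 Parameterized group equivariant networks

Let $K\ge3$ be odd, and let $\mathcal K\subset\mathbb Z^2$ be the centred $K\times K$ grid. Let $G$ be a finite group of planar rotations with identity $e$. Let $H\le G$ consist of its multiples of a quarter turn, so that $|H|=\gcd(|G|,4)$. Fix a finite set of positions $\mathcal U\subset\mathbb Z^2$. An image $x\in\mathbb R^d$ is a function on $\mathcal U+\mathcal K$.

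A basis is a map $\Phi=(\phi_1,\dots,\phi_N):\mathbb R^2\to\mathbb R^N$. Its response at position $u$ and orientation $g$ is
$$L_{u,g}x=\sum_{v\in\mathcal K}\Phi(g^{-1}v)\,x(u+v).$$
Write $a=(u,g)$. A one-layer PG-CNN with average pooling computes
$$f(x)=\sum_aF(L_ax),\qquad F(z)=\sum_{c=1}^{C}\alpha_c\,\sigma(\langle w_c,z\rangle+b_c),\tag{1}$$
where the width $C$ is arbitrary. This definition makes sense for any finite family of linear maps $L_a:\mathbb R^d\to\mathbb R^N$. We put $r=\max_a\operatorname{rank}L_a$ and assume $r\ge1$.

Let $\mathrm{Pol}_k$ denote the polynomials of degree at most $k$. If $\sigma$ is a polynomial of degree $k$, then $F$ ranges over $\mathrm{Pol}_k(\mathbb R^N)$. The networks then form a linear space $\mathcal F_k$, whose dimension we call $D_k$. This is also the VC dimension of the corresponding sign classifiers.

### 3.2 Examples of bases

**Circular harmonics.** In polar coordinates $(|v|,\vartheta)$, the basis consists of radial functions and of pairs $\tau(|v|)\cos\ell\vartheta$, $\tau(|v|)\sin\ell\vartheta$ with integer frequencies $\ell\ge1$. The pairs are set to zero at the origin. The radial profiles are arbitrary.

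**Fourier basis.** The functions are $\Omega(v)\cos(2\pi\kappa\cdot v/K)$ and $\Omega(v)\sin(2\pi\kappa\cdot v/K)$ for $\kappa\in\mathcal K$. The mask $\Omega$ is radial and is nonzero for $|v|\le1$.

**Bilinear interpolation.** Rotating a discrete filter by interpolation corresponds to the basis $(1-|v_1-t_1|)_+(1-|v_2-t_2|)_+$, $t\in\mathcal K$.

### 3.3 The sharing matrix and its von Neumann rank

Let $\Gamma$ be a group. An $m\times m'$ matrix $\mathbf A$ over the group ring $\mathbb C[\Gamma]$ acts by left convolution from $\ell^2(\Gamma)^{m'}$ to $\ell^2(\Gamma)^m$. Let $\Pi$ be the orthogonal projection onto the closure of its range. Let $\delta_j$ be the point mass at the identity in the $j$-th copy of $\ell^2(\Gamma)$. The *von Neumann rank* is
$$\operatorname{rk}\mathbf A=\sum_{j=1}^m\langle\Pi\delta_j,\delta_j\rangle .$$
It is at least the rank of any entry, and repeating a row does not change it. The sum of the elements of a finite subgroup $S$ has rank $1/|S|$.

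Now consider the maps $L_a$ of rank $r$. Choose one surjection $P_j:\mathbb R^d\to\mathbb R^r$ for each kernel that occurs among them, and one injection $J_i:\mathbb R^r\to\mathbb R^N$ for each range. Each of these maps factors uniquely as
$$L_a=J_{i(a)}\,\gamma_a\,P_{j(a)},\qquad\gamma_a\in\mathrm{GL}_r(\mathbb R).$$
Let $\Gamma$ be generated by the $\gamma_a$. Define the *sharing matrix* $\mathbf A$ and its rank $\rho$ by
$$\mathbf A_{ji}=\sum_{a:\ j(a)=j,\ i(a)=i}\gamma_a^{-1}\in\mathbb Z[\Gamma],\qquad\rho=\operatorname{rk}\mathbf A>0.\tag{2}$$
The sum is a formal sum of group elements. Theorem 4.2 shows that $\rho$ does not depend on the choices made. An ordinary CNN, for which $G$ is trivial, has $\rho=1$.

## 4 MAIN RESULTS

### 4.1 Capacity for an arbitrary basis

We begin with the algebraic result on which the others rest. A matrix $\gamma$ acts on polynomials by $(\gamma f)(z)=f(\gamma^{-1}z)$. For a representation $V$, write $\operatorname{rank}(\mathbf A\mid V)$ for the rank of the induced map $V^{m'}\to V^m$.

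**Theorem 4.1.** *Let $\Gamma\le\mathrm{GL}_r(\mathbb C)$ be finitely generated, and let $\mathbf A$ be any matrix over $\mathbb C[\Gamma]$. As $k\to\infty$,*
$$\operatorname{rank}\big(\mathbf A\mid\mathrm{Pol}_k(\mathbb C^r)\big)=\operatorname{rk}(\mathbf A)\binom{k+r}{r}+O(k^{r-1}).$$
*The number $\operatorname{rk}\mathbf A$ is rational.*

The proof is in Appendix A. The error term is optimal: for $\gamma=\operatorname{diag}(2,1,\dots,1)$, the element $\gamma-1$ has a kernel of dimension $\binom{k+r-1}{r-1}$.

**Theorem 4.2.** *For every finite family $(L_a)$ with $r\ge1$, the number $\rho$ is rational and*
$$D_k=\rho\binom{k+r}{r}+O(k^{r-1}).$$
*For a PG-CNN, $\rho\ge1/|G|$. If there is a single position, equality holds exactly when $L_g=J\gamma_gP$ for an injection $J$, a surjection $P$, and matrices $\gamma_g$ that form a subgroup of $\mathrm{GL}_r(\mathbb R)$ of order $|G|$.*

The proof is in Appendix B.

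**Remark 1.** Classical results turn $D_k$ into two-sided generalization statements for $n\ge D_k$ samples. For the 0–1 loss, the worst-case expected uniform generalization gap is of order $\sqrt{D_k/n}$, with absolute constants. For least squares with unit noise and inputs drawn from a density, the expected error on fresh labels at the same inputs exceeds the expected training error by exactly $2D_k/n$.

### 4.2 Minimax risk for ReLU networks

Let $X$ be uniform on a solid ellipsoid centred at the origin of $\mathbb R^d$. Norms of functions refer to $L^2$ of this law. Let $\mathcal V_k$ be the orthogonal complement of $\mathrm{Pol}_{k-1}$ in $\mathrm{Pol}_k$, and let $f_k$ be the component of $f$ in $\mathcal V_k$.

Let $\mathcal H$ be the $L^2$ closure of the ReLU networks (1). Making $F$ a deeper network does not change $\mathcal H$. We observe $n$ independent copies of $(X,f(X)+\xi)$, where $\xi\sim N(0,1)$ is independent of $X$. The minimax risk over the Sobolev ball of radius $Q>0$ is
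$$R_n=\inf_{\hat f}\ \sup\Big\{\mathbb E\|\hat f-f\|^2:\ f\in\mathcal H,\ \sum_k(1+k)^{2s}\|f_k\|^2\le Q^2\Big\}.$$
Call the family *balanced* if the covariance of $L_aX$ is the same for all $a$.

**Theorem 4.3.** *Let $s>(d+1)/2$ and $\nu=r/s$, and put*
$$\Psi_n=\frac1{1+\nu}\left(\frac{Q^2(1+\nu)(2+\nu)}{\nu}\right)^{\frac r{2s+r}}\left(\frac{\rho}{r!\,n}\right)^{\frac{2s}{2s+r}}.$$
*For every family, $\liminf_nR_n/\Psi_n\ge1$. If the family is balanced, then $R_n/\Psi_n\to1$.*

The proof is in Appendix C.

**Remark 2.** For fixed $r$, the basis and the group enter $\Psi_n$ only through $n/\rho$. We therefore call $1/\rho$ the *gain*. For a faithful orthogonal group action it is the familiar factor $|G|$. In general it need not be an integer. For example, the family $\{I,\gamma\}$ with $\gamma$ of order four has gain $4/3$.

### 4.3 Comparison of harmonic and Fourier bases

The following test computes $\rho$ without identifying the group $\Gamma$. Let $\mathcal K_0$ be the set of $v\in\mathcal K$ with $\Phi(g^{-1}v)\ne0$ for some $g\in G$. Let $M_g$ be the matrix with columns $\Phi(g^{-1}v)$, $v\in\mathcal K_0$. Put $\operatorname{vol}(g)=\det(M_g^\top M_g)$.

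**Lemma 4.4.** *Suppose that $\mathcal K_0$ contains a nonzero pixel, that $\operatorname{vol}(e)>0$, and that $\operatorname{vol}(g)<\operatorname{vol}(e)$ for all $g\in G\setminus H$. Then $r=|\mathcal K_0|$ and $\rho=1/|H|$. If the patches of $X$ at all positions also have a common $H$-invariant covariance, then $R_n/\Psi_n\to1$ in Theorem 4.3.*

**Theorem 4.5.** *Let $K\ge3$ be odd, and let $G$ be any finite rotation group.*

1. *A circular harmonic basis that contains frequency one, and whose samples on $\mathcal K$ are linearly independent, has gain $|G|$.*
2. *The Fourier basis and bilinear interpolation pass the test of Lemma 4.4, so their gain is $\gcd(|G|,4)$. An SVD reduction that discards only zero singular values does not change this.*

**Corollary 4.6.** *Take a single position and a mask that vanishes nowhere on $\mathcal K$. There are a harmonic basis of $K^2$ functions and an ellipsoid with the following properties. The harmonic and Fourier bases both represent every $K\times K$ filter. If $n_{\rm harm}(\varepsilon)$ and $n_{\rm Four}(\varepsilon)$ are the least sample sizes with $R_n\le\varepsilon$ for their respective classes, then for every $G$ and every $s>(d+1)/2$,*
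$$\lim_{\varepsilon\to0}\frac{n_{\rm Four}(\varepsilon)}{n_{\rm harm}(\varepsilon)}=\frac{|G|}{\gcd(|G|,4)}.$$

The proofs are in Appendix D.

**Remark 3.** These results are asymptotic and describe the whole function class, with no constraint on the weights. The gain is not continuous in the basis, and the error constants depend on the basis. Approximate symmetry may therefore still help a Fourier network at moderate sample sizes or under weight decay.

## 5 CONCLUSION

For one convolutional layer of unlimited width, the von Neumann rank of the sharing matrix takes the place of $1/|G|$. It gives the leading polynomial capacity for every basis, and the sharp Sobolev risk of ReLU networks in the balanced case. Nondegenerate harmonic bases retain the full factor $|G|$, while the Fourier basis retains only the symmetry of the grid. We have not treated several spatial convolution layers, and for general unbalanced families we prove only the lower bound on the ReLU risk.

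## A RANK APPROXIMATION

We embed the problem in the $p$-adic numbers. There, a combination of transformations close to the identity behaves like a differential operator of finite order, and so has a small polynomial kernel.

### A.1 Setting and published results

Let $p$ be an odd prime. Let $\hat G$ be either the affine group $\mathbb Z_p^r\rtimes\mathrm{GL}_r(\mathbb Z_p)$ or the group of $\mathbb Z_p$-points of an adjoint Chevalley group. The second case is needed only for Theorem A.4.

In both cases $\hat G$ has no nontrivial finite normal subgroup. In the first, such a subgroup meets the translations trivially, so it commutes with them and is trivial. In the second, it is central by Zariski density.

Let $\hat G_i$ be the kernel of reduction modulo $p^i$. The group $\hat G_1$ is a uniform pro-$p$ group. Let $\Lambda=\mathbb Z_p[[\hat G]]$ and $\Lambda_1=\mathbb Z_p[[\hat G_1]]$ be the convolution algebras of $\mathbb Z_p$-valued measures. They act by integration on finite-dimensional continuous representations. The algebra $\Lambda$ is free of finite rank over $\Lambda_1$.

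We use the following results.

- **(F1)** Every finitely generated subring of $\mathbb C$ embeds in $\mathbb Z_p$ for infinitely many $p$ (Cassels, 1976).
- **(F2)** $\Lambda_1$ is a left and right Noetherian domain (Dixon et al., 1999, Chapter 7).
- **(F3)** For a compact $p$-adic analytic group without nontrivial finite normal subgroups, the completed group algebra over $\mathbb F_p$ is prime (Ardakov & Brown, 2007).
- **(F4)** A nonzero $\mu\in\Lambda_1$ has a kernel of dimension $O(p^{-i}[\hat G:\hat G_i])$ on $\mathbb Q_p[\hat G/\hat G_i]$. This is the torsion case of Harris's theorem (Harris, 1979; Bergeron et al., 2014).
- **(F5)** Let $\Gamma_i$ be a decreasing sequence of finite-index normal subgroups of a finitely generated group $\Gamma$, with trivial intersection. For every matrix $\mathbf A$ over $\mathbb C[\Gamma]$, we have $\operatorname{rank}(\mathbf A\mid\mathbb C[\Gamma/\Gamma_i])/[\Gamma:\Gamma_i]\to\operatorname{rk}\mathbf A$ (Lück, 1994; Jaikin-Zapirain, 2019).

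Dividing by powers of $p$ and using (F3) shows that $\Lambda$ is prime. It is Noetherian by (F2). By Goldie's theorem, inverting its non-zero-divisors gives a matrix ring $M_t(\mathcal D)$ over a division ring $\mathcal D$.

### A.2 The kernel of one measure

Let $\mathcal O=\mathbb Z_p\langle z_1,\dots,z_r\rangle$ be the ring of power series whose coefficients tend to zero. For $b\in\mathcal O[1/p]$, let $\|b\|$ be the largest absolute value of a coefficient. Throughout this subsection, $\gamma\mapsto\psi_\gamma$ is a continuous injection $\hat G_1\to\mathcal O^r$ with $\psi_\gamma(z)\equiv z\pmod p$.

**Lemma A.1.** *Let $\mu\in\Lambda_1$ have nonzero reduction $\bar\mu$ modulo $p$. There are $z_0\in\mathbb Z_p^r$ and a polynomial $f_0$ over $\mathbb Q_p$, with $f_0(\mathbb Z_p^r)\subset\mathbb Z_p$, such that $\int f_0(\psi_\gamma(z_0))\,d\mu(\gamma)$ is a unit.*

*Proof.* Say that finitely many continuous functions $y_i:\hat G_1\to\mathbb Z_p$ *detect* $\mu$ if they jointly push $\bar\mu$ to a nonzero measure. By Mahler's theorem, this is equivalent to
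$$\int\prod_i(1+T_i)^{y_i}\,d\bar\mu\ne0\quad\text{in }\mathbb F_p[[T]].$$
Some locally constant function has nonzero integral against $\bar\mu$. The power series coefficients of $\psi_\gamma$ separate the points of the compact space $\hat G_1$, so this function factors through finitely many of them. Those coefficients detect $\mu$.

We claim that detection by finitely many coefficients persists when one variable is set equal to a large power $q$ of $p$. Write the coefficients as $y_{ij}$. Here $j$ is the exponent of that variable, and $i$ records the component and the remaining exponents. Suppose that those with $i\in I$ and $0\le j\le J$ detect $\mu$, and let $B((T_{ij}))\ne0$ be the series above.

After substitution the coefficients are $y_i'=\sum_{j\ge0}y_{ij}q^j$. In characteristic $p$,
$$\int\prod_{i\in I}(1+t_i)^{y_i'}\,d\bar\mu\equiv B\big((t_i^{q^j})_{i,j}\big)\pmod{(t_i^{q^{J+1}})_{i\in I}}.$$
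Order exponent arrays lexicographically, comparing level $j=J$ first, then level $J-1$, and so on. Let $(m_{ij})$ be the least array occurring in $B$, and take $q>\max m_{ij}$. Its image is the monomial $\prod_it_i^{\sum_jm_{ij}q^j}$, which lies outside the ideal.

Suppose another array $m'$ has the same image, and let $j$ be the highest level at which the arrays differ. For every $i$,
$$m'_{ij}q^j\le\sum_{l\le j}m_{il}q^l<(m_{ij}+1)q^j.$$
Hence $m'$ precedes $m$ and does not occur in $B$. The monomial therefore survives, which proves the claim.

After $r$ substitutions, the components of some $\psi_\gamma(z_0)$ detect $\mu$. A nonzero coefficient of their series gives the required $f_0$, of the form $\prod_i\binom{z_i}{m_i}$. ∎

**Lemma A.2.** *For every nonzero $\mu\in\Lambda_1$ there is a constant $C_\mu$ with the following property. Let $\gamma\mapsto\chi_\gamma\in1+p\mathcal O$ be any continuous map, and let $d_1,\dots,d_r\ge1$. On polynomials of degree less than $d_i$ in each $z_i$, the operator*
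$$Df=\int\chi_\gamma\cdot(f\circ\psi_\gamma)\,d\mu(\gamma)$$
*has a kernel of dimension at most $C_\mu\,d_1\cdots d_r/\min_id_i$.*

*Proof.* Dividing by a power of $p$, assume $\bar\mu\ne0$.

**Step 1: A dominant derivative of bounded order.** Taylor's formula gives
$$Df=\sum_\alpha b_\alpha\,\partial^\alpha f,\qquad b_\alpha=\frac1{\alpha!}\int\chi_\gamma\,(\psi_\gamma-z)^\alpha\,d\mu.$$
Since $|\alpha!|_p\ge p^{-|\alpha|/2}$, we have $\|b_\alpha\|\le p^{-|\alpha|/2}$. Put
$$\theta=p^{-1/4},\qquad A=\max_\alpha\|b_\alpha\|\theta^{-|\alpha|}.$$
Take $z_0$ and $f_0$ from Lemma A.1. Because $\chi_\gamma\equiv1\pmod p$,
$$1=|Df_0(z_0)|\le A\max_\alpha|\partial^\alpha f_0(z_0)|.$$
Thus $A$ has a positive lower bound independent of $\chi$. On the other hand, $\|b_\alpha\|\theta^{-|\alpha|}\le p^{-|\alpha|/4}$. Every index attaining $A$ therefore satisfies $|\alpha|\le C_\mu$, with $C_\mu$ independent of $\chi$. Let $\beta$ be the lexicographically least such index.

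**Step 2: Expansion at a generic point.** Extend scalars to the completion of $\mathbb Q_p(\zeta_1,\dots,\zeta_r)$ in the Gauss norm. For $b\in\mathcal O[1/p]$ we then have $|b(\zeta)|=\|b\|$ and $|\partial^\eta b(\zeta)|\le\|b\|$.

Let $f$ be a nonzero polynomial over this field, and put $c_\kappa=\partial^\kappa f(\zeta)$. We claim that $Df\ne0$ if $c_\kappa=0$ for all $\kappa\not\ge\beta$, where $\ge$ is the coordinatewise order.

Let $B=\max_\kappa|c_\kappa|\theta^{|\kappa|}$. By assumption, the lexicographically greatest index attaining $B$ has the form $\beta+\omega$ with $\omega\in\mathbb N^r$. By the Leibniz rule,
$$\partial^\omega(Df)(\zeta)=\sum_\alpha\sum_{\eta\le\omega}\binom\omega\eta\,\partial^\eta b_\alpha(\zeta)\,c_{\alpha+\omega-\eta}.$$
The term $(\alpha,\eta)$ has absolute value at most $AB\theta^{|\eta|-|\omega|}$. It can reach $AB\theta^{-|\omega|}$ only if $\eta=0$, the index $\alpha$ attains $A$, and $\alpha+\omega$ attains $B$. The two lexicographic choices then force $\alpha=\beta$, and that term does reach this value. The ultrametric inequality shows that the sum is nonzero.

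**Step 3: Counting.** An element of the kernel is therefore determined by the numbers $c_\kappa$ with $\kappa\not\ge\beta$ and $\kappa_i<d_i$ for all $i$. There are at most $\sum_i\beta_i\prod_{j\ne i}d_j$ of these. ∎

### A.3 From one measure to matrices

**Lemma A.3.** *Let $(V_\iota)$ be a family of finite-dimensional continuous representations of $\hat G$ over $\mathbb Q_p$, and let $\varepsilon_\iota>0$. Suppose that every nonzero $\mu\in\Lambda_1$ has a kernel of dimension $O(\varepsilon_\iota\dim V_\iota)$ on $V_\iota$. Let $\mathbf A$ be a matrix over $\Lambda$, and let $q$ be its rank when viewed as a matrix over $\mathcal D$. Then*
$$\operatorname{rank}(\mathbf A\mid V_\iota)=\big(q/t+O(\varepsilon_\iota)\big)\dim V_\iota.$$

*Proof.* Let $\mathcal R$ be the quotient of $\prod_\iota\operatorname{End}(V_\iota)$ by the ideal of families of rank $O(\varepsilon_\iota\dim V_\iota)$. Ranks of matrices over $\mathcal R$ are defined up to this error.

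Let $b\in\Lambda$ be a non-zero-divisor. Right multiplication by $b$ is an injective endomorphism of the finite free left $\Lambda_1$-module $\Lambda$. By (F2) its cokernel is torsion. Hence $b'b$ is a nonzero element of $\Lambda_1$ for some $b'\in\Lambda$. The kernel of $b$ on $V_\iota$ lies in that of $b'b$, so $b$ is invertible in $\mathcal R$.

The map $\Lambda\to\mathcal R$ therefore extends to $M_t(\mathcal D)$. The block sum of $t$ copies of $\mathbf A$ has rank $qt$ over $\mathcal D$. Invertible matrices over $M_t(\mathcal D)$ bring it to the form $I_q\oplus0$. Mapping to $\mathcal R$ and taking ranks proves the lemma. ∎

**Proof of Theorem 4.1.** Consider the ring generated by the coefficients of $\mathbf A$ and by the entries of finitely many generators of $\Gamma$ and their inverses. By (F1), embed it in $\mathbb Z_p$ with $p$ odd. This preserves the ranks of all finite matrices involved, and makes $\Gamma$ a subgroup of the affine group $\hat G$.

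Apply Lemma A.2 with $\psi_\gamma(z)=\gamma^{-1}z$, $\chi_\gamma=1$ and $d_i=k+1$. Every nonzero $\mu\in\Lambda_1$ then has a kernel of dimension $O(k^{r-1})$ on $\mathrm{Pol}_k$. Lemma A.3 gives the stated formula with $q/t$ in place of $\operatorname{rk}\mathbf A$.

By (F4), Lemma A.3 also applies to $\mathbb Q_p[\hat G/\hat G_i]$, so the normalized ranks on these modules tend to the same number $q/t$. As a $\Gamma$-module, $\mathbb Q_p[\hat G/\hat G_i]$ is a multiple of the regular representation of $\Gamma/(\Gamma\cap\hat G_i)$. Hence (F5) gives $q/t=\operatorname{rk}\mathbf A$. ∎

### A.4 Semisimple groups

The next result is not used elsewhere. It gives the approximation proposed by Guerrero Sánchez & Souza (2024) in the case of trivial centre.

**Theorem A.4.** *Let $\mathbf S$ be a connected semisimple complex algebraic group with trivial centre. Let $\Gamma\le\mathbf S$ be finitely generated, and let $\mathbf A$ be a matrix over $\mathbb C[\Gamma]$. Let $V_\lambda$ be the irreducible representation of $\mathbf S$ whose highest weight has coordinates $\lambda_i$ in the fundamental weights. Uniformly in $\lambda$,*
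$$\frac{\operatorname{rank}(\mathbf A\mid V_\lambda)}{\dim V_\lambda}=\operatorname{rk}\mathbf A+O\Big(\frac1{1+\min_i\lambda_i}\Big).$$

*Proof.* Use the Chevalley model and (F1) to embed $\Gamma$ in $\hat G=\mathbf S(\mathbb Z_p)$. As above, it suffices to verify the hypothesis of Lemma A.3. Duality permutes the $\lambda_i$, so we may work with $V_\lambda^*$. Realize it as the functions $f(g)=\langle\xi,gv_\lambda\rangle$, where $v_\lambda$ is a highest weight vector.

Order the positive roots $\alpha_1,\dots,\alpha_r$ so that $h_i=\langle\lambda,\alpha_i^\vee\rangle$ is nondecreasing. Only finitely many orders occur. Let $u(z)=u_{-\alpha_r}(z_r)\cdots u_{-\alpha_1}(z_1)$ be the product of negative root subgroups. The big cell is dense, so the polynomial $f(u(z))$ determines $f$.

For $\gamma\in\hat G_1$, the point $\gamma^{-1}u(z)\in\mathbf S(\mathcal O)$ is congruent to $u(z)$ modulo $p$, and so lies in the big cell. Thus
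$$\gamma^{-1}u(z)=u(\psi_\gamma(z))\,b_\gamma(z),$$
where $b_\gamma$ is in the Borel subgroup, $\psi_\gamma\equiv z$ and $b_\gamma\equiv1\pmod p$. Both depend continuously on $\gamma$. The map $\gamma\mapsto\psi_\gamma$ is injective because $\mathbf S$ acts faithfully on its flag variety. Measures therefore act as in Lemma A.2, with $\chi_\gamma=\lambda(b_\gamma)$.

Let $Y_i$ be the root vector for $-\alpha_i$. We have $Y_i^{h_i+1}v_\lambda=0$, and $(\operatorname{ad}Y_i)^4=0$ on the Lie algebra. Hence $Y_r^{m_r}\cdots Y_1^{m_1}v_\lambda\ne0$ requires $m_i\le h_i+3\sum_{j<i}m_j$ for every $i$. By induction, $f(u(z))$ has degree at most $4^{i-1}h_i$ in $z_i$.

Lemma A.2 now bounds the kernel of a nonzero measure by $O\big(\prod_i(1+h_i)/(1+h_1)\big)$. Weyl's dimension formula gives $\prod_i(1+h_i)=O(\dim V_\lambda)$, and $h_1=\min_i\lambda_i$. ∎

## B PROOF OF THEOREM 4.2

**The dimension formula.** The space $\mathcal F_k$ is the image of $F\mapsto\sum_aF\circ L_a$ on $\mathrm{Pol}_k(\mathbb R^N)$. Terms with $\operatorname{rank}L_a<r$ contribute an operator of rank $O(k^{r-1})$. The remaining operator is the composition $E\,\mathbf A\,S$, where
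$$SF=(F\circ J_i)_i,\qquad E\big((f_j)_j\big)=\sum_jf_j\circ P_j.$$
By Theorem 4.1, it suffices to show that the cokernel of $S$ and the kernel of $E$ have dimension $O(k^{r-1})$. Let $\mathbf A$ have size $m\times m'$.

Fix $i$. For each $i'\ne i$, choose a linear form that vanishes on the range of $J_{i'}$ but not on that of $J_i$. Let $q_i$ be the product of these forms. The image of $S$ contains $(q_i\circ J_i)\mathrm{Pol}_{k-m'+1}(\mathbb R^r)$ in coordinate $i$, with zeros elsewhere. This bounds the cokernel.

Fix $j$. For each $j'\ne j$, choose $v_{j'}\in\ker P_{j'}\setminus\ker P_j$. If $\sum_lf_l\circ P_l=0$, then differentiating along all these vectors gives
$$\Big(\prod_{j'\ne j}\partial_{P_jv_{j'}}\Big)f_j=0.$$
Each nonzero directional derivative has a kernel of dimension $O(k^{r-1})$ on $\mathrm{Pol}_k(\mathbb R^r)$. This bounds the kernel of $E$.

**The lower bound on $\rho$.** For fixed $g$, the pixels on which a nonzero $L_{u,g}$ depends form a translate by $u$ of a fixed finite nonempty set. Different positions therefore give different kernels. So a nonzero entry $b=\sum c_\gamma\gamma$ of $\mathbf A$ has nonnegative integer coefficients with $\sum c_\gamma\le|G|$.

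Let $\tau$ be the trace on the group von Neumann algebra, which returns the coefficient of the identity. Then
$$\sum c_\gamma\le\sum c_\gamma^2=\tau(b^*b)\le\|b\|_{\rm op}^2\operatorname{rk}b\le\Big(\sum c_\gamma\Big)^2\rho .$$
Hence $\rho\ge1/|G|$.

**The equality case.** Suppose there is one position and $\rho=1/|G|$. Equality throughout shows that all $|G|$ maps contribute distinct elements to $b$. It also shows that $b^*b$ is $|G|^2$ times a projection of trace $1/|G|$. Thus $\tau((b^*b)^2)=|G|^3$.

This trace counts the quadruples in the support of $b$ with $s_4=s_3s_2^{-1}s_1$. The support is therefore closed under this operation. Choose $P$ so that $\gamma_e=I$. The support then contains the identity and is a group. Conversely, the sum over a group of order $|G|$ has rank $1/|G|$. ∎

## C PROOF OF THEOREM 4.3

We combine Theorem 4.2 with the method of Pinsker (1980). A linear change of variables preserves $D_k$, $r$ and $\rho$, so assume that the ellipsoid is the unit ball.

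Put $\omega_j=(1+k)^s$ for $D_{k-1}<j\le D_k$, where $D_{-1}=0$. By Theorem 4.2, $\#\{j:\omega_j\le t\}\sim ct^\nu$ with $c=\rho/r!$. Define $W=W_n$ and $\lambda_j$ by
$$\frac1n\sum_j\omega_j(W-\omega_j)_+=Q^2,\qquad\lambda_j=(1-\omega_j/W)_+.$$
Summation by parts gives
$$W^{\nu+2}\sim\frac{nQ^2(1+\nu)(2+\nu)}{c\nu},\qquad\frac1n\sum_j\lambda_j\sim\frac{cW^\nu}{n(1+\nu)}\sim\Psi_n.\tag{3}$$

Polynomials and ReLU networks are both uniformly dense in the continuous functions on compact subsets of $\mathbb R^N$. Hence $\mathcal H$ is the closure of $\bigcup_k\mathcal F_k$.

### C.1 Lower bound

Choose $k$ with $(1+k)^s\ge W$. Diagonalize the Sobolev quadratic form on $\mathcal F_k$ in an $L^2$-orthonormal basis $(e_j)$, with increasing eigenvalues. On $\mathcal F_i$ the form is at most $(1+i)^{2s}\|f\|^2$. By the min–max principle, its $j$-th eigenvalue is at most $\omega_j^2$.

The class therefore contains $\sum_j\theta_je_j$ for every $\theta$ in
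$$\Theta=\Big\{\theta:\sum_j\omega_j^2\theta_j^2\le Q^2\Big\},$$
where only indices with $\lambda_j>0$ are used. By projection onto this convex set, we may assume that the estimator $\hat\theta$ takes values in $\Theta$.

Fix $0<\delta<1/4$. Smoothly truncating a Gaussian gives a compactly supported density with second moment at most $1-\delta$ and Fisher information at most $1+2\delta$. Let the $Z_j$ be independent with this density, and use the prior
$$\theta_j=v_jZ_j,\qquad v_j^2=\frac{W/\omega_j-1}{n}.$$
The sample has Fisher information $n$ for each $\theta_j$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the sample and prior informations. Applying it conditionally on the other coordinates gives
$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{n+(1+2\delta)/v_j^2}\ge\frac{\lambda_j}{(1+2\delta)n}.$$

The numbers $\omega_j^2v_j^2$ sum to $Q^2$, and each is at most $W^2/n=O(W^{-\nu})$. Hoeffding's inequality gives $\Pr(\theta\notin\Theta)\le\exp(-c_\delta W^\nu)$ for some $c_\delta>0$. On the support of the prior, the loss is bounded independently of $n$. Therefore
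$$R_n\ge\frac1{(1+2\delta)n}\sum_j\lambda_j-O\big(e^{-c_\delta W^\nu}\big).$$
Use (3), let $n\to\infty$, and then let $\delta\to0$.

### C.2 Upper bound for balanced families

The spaces $\mathcal V_k$ are the eigenspaces of
$$\mathcal L=\Delta-(x\cdot\nabla)^2-d\,(x\cdot\nabla),$$
with distinct eigenvalues $-k(k+d)$ (Dunkl & Xu, 2014). Balance means that $L_aL_a^\top$ does not depend on $a$. The chain rule then gives $\mathcal L(F\circ L_a)=(\mathcal L'F)\circ L_a$, for an operator $\mathcal L'$ that is independent of $a$ and does not raise degrees. Hence $\mathcal F_k$ is $\mathcal L$-invariant.

The map $F\mapsto\sum_aF\circ L_a$ preserves homogeneous degree, so $\mathcal F_{k'}\cap\mathrm{Pol}_k=\mathcal F_k$ for $k'\ge k$. It follows that $\mathcal H$ has an orthonormal basis $(e_j)$ with $e_j\in\mathcal V_k$ for $D_{k-1}<j\le D_k$. In this basis the class is exactly $\sum_j\omega_j^2\theta_j^2\le Q^2$.

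Elements of $\mathcal V_k$ lift isometrically to spherical harmonics of degree $k$ on $S^{d+1}$. This gives $\|f_k\|_\infty\le C_d(1+k)^{d/2}\|f_k\|$. Since $s>(d+1)/2$, the class is uniformly bounded, and its expansions converge in supremum norm uniformly over the class.

Use the first $\lceil\sqrt n\rceil$ samples to estimate the coefficients up to degree $k_0$ by empirical means. If $k_0\to\infty$ slowly enough, the resulting estimator $\tilde f$ satisfies $\mathbb E\|\tilde f-f\|_\infty^2\to0$ uniformly. With the remaining $n'$ samples $(X_i,Y_i)$, set
$$\hat\theta_j=\langle\tilde f,e_j\rangle+\frac1{n'}\sum_i\big(Y_i-\tilde f(X_i)\big)e_j(X_i).$$
Conditionally on $\tilde f$, this is unbiased with variance at most $(1+\|\tilde f-f\|_\infty^2)/n'$. Since $1-\lambda_j\le\omega_j/W$, the estimator $\sum_j\lambda_j\hat\theta_je_j$ has risk at most
$$\frac{Q^2}{W^2}+\frac{1+o(1)}n\sum_j\lambda_j^2=\frac{1+o(1)}n\sum_j\lambda_j.$$
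Here we used $Q^2/W^2=n^{-1}\sum_j\lambda_j(1-\lambda_j)$. Equation (3) completes the proof. ∎

## D ANALYSIS OF THE HARMONIC AND FOURIER BASES

### D.1 Proof of Lemma 4.4

Let $P_ux=(x(u+v))_{v\in\mathcal K_0}$, so that $L_{u,g}=M_gP_u$. Since $M_e$ is injective, $r=|\mathcal K_0|$. The set $\mathcal K_0$ is $H$-invariant. For $h\in H$, put $(\pi_hy)(v)=y(hv)$. These permutations form a group of order $|H|$, and $M_g\pi_h=M_{hg}$.

**Upper bound.** Every function $y\mapsto\sum_gF(M_gy)$ is invariant under the $\pi_h$. So $\mathcal F_k$ and $\mathcal H$ are contained in the corresponding spaces for the family $(\pi_hP_u)_{u,h}$. The sharing matrix of that family is a column of copies of $\sum_h\pi_h^{-1}$, and has rank $1/|H|$. Theorem 4.2 gives $\rho\le1/|H|$.

**Lower bound.** Take $M_e$ as one of the injections $J_i$. One entry of the sharing matrix is then $b=\sum\gamma_g^{-1}$, summed over those $g$ for which $M_g=M_e\gamma_g$ with $\gamma_g$ invertible. For $h\in H$ we have $\gamma_h=\pi_h$. For all other terms,
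$$|\det\gamma_g|^2=\operatorname{vol}(g)/\operatorname{vol}(e)<1.$$
For $z\in\mathbb C$, put $b_z=\sum|\det\gamma_g|^z\gamma_g^{-1}$. As $z\to+\infty$ along the real axis, $b_z$ tends to $b_\infty=\sum_h\pi_h^{-1}$.

The minors of $b_z$ on $\mathrm{Pol}_k$ are entire functions of $z$. So for all $z$ outside a countable set, and for every $k$,
$$\operatorname{rank}(b_z\mid\mathrm{Pol}_k)\ge\operatorname{rank}(b_\infty\mid\mathrm{Pol}_k).$$
Choose such a $z$ on the imaginary axis. Theorem 4.1 gives $\operatorname{rk}b_z\ge1/|H|$. The map $\gamma\mapsto|\det\gamma|^{-z}$ is a unitary character of $\Gamma$, and multiplication by it on $\ell^2(\Gamma)$ conjugates $b$ to $b_z$. Hence $\rho\ge\operatorname{rk}b=\operatorname{rk}b_z\ge1/|H|$.

**Risk.** Under the covariance assumption, the family $(\pi_hP_u)$ is balanced. It has the same $r$ and $\rho$, and its class contains ours. Its upper bound in Theorem 4.3 therefore matches our lower bound. ∎

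### D.2 Proof of Theorem 4.5

**Harmonic basis.** We have $\Phi(g^{-1}v)=R(g)\Phi(v)$ for a block-diagonal orthogonal representation $R$. It is faithful because frequency one occurs. Independence of the samples makes $L_{u,e}$ surjective, and $L_{u,g}=R(g)L_{u,e}$. The sharing matrix is thus a column of copies of $\sum_gR(g)^{-1}$. Its rank is $1/|G|$.

**Fourier basis.** Here $\mathcal K_0=\{v\in\mathcal K:\Omega(v)\ne0\}$. The columns of $M_g$ indexed by $v$ and $v'$ have inner product
$$\Omega(v)\Omega(v')\,S_K(y_1)S_K(y_2),\qquad y=g^{-1}(v-v'),\qquad S_K(t)=\frac{\sin\pi t}{\sin(\pi t/K)},$$
with $S_K(0)=K$. The column lengths do not depend on $g$, and for $g=e$ the columns are orthogonal.

For $g\notin H$, take $v=(1,0)$ and $v'=0$. Then $|y_1|,|y_2|<1$, so these two columns are not orthogonal. Hadamard's inequality is therefore strict, and $\operatorname{vol}(g)<\operatorname{vol}(e)$.

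**Bilinear interpolation.** Here $M_e=I$. Every column of $M_g$ is nonnegative with sum at most one. For $g\notin H$, all entries of the column indexed by $(1,0)$ are less than one, so its length is less than one. Hadamard's inequality gives $\operatorname{vol}(g)<1$.

**SVD reduction.** Whether it is computed from the unrotated samples or from all orientations, the reduction projects $\Phi$ orthogonally onto a subspace containing the range of $M_e$. It then makes an invertible change of coordinates in that subspace. The projection fixes $\operatorname{vol}(e)$ and cannot increase any $\operatorname{vol}(g)$, so the test still holds. The change of coordinates does not alter the function class. ∎

### D.3 Proof of Corollary 4.6

Let $\mathrm{Hom}_i$ be the homogeneous polynomials of degree $i$ in $v=(v_1,v_2)$, and put
$$\mathcal W=\bigoplus_{i=0}^{K-1}\mathrm{Hom}_i\ \oplus\ \bigoplus_{j=1}^{K-1}|v|^{2j}\,\mathrm{Hom}_{K-1-j}.$$
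This space has dimension $K^2$. It has a circular harmonic basis, with powers of $|v|$ as radial profiles, that contains frequency one.

We show that sampling on $\mathcal K$ is injective on $\mathcal W$. The top-degree part of a polynomial vanishing on $\mathcal K$ lies in the ideal $(v_1^K,v_2^K)$. It therefore suffices to prove that multiplication by $|v|^{2j}$ is injective in degree $K-1-j$ of $\mathbb R[v]/(v_1^K,v_2^K)$.

Split this ring by the parities $\epsilon_1,\epsilon_2\in\{0,1\}$ of the exponents, and put $t_i=v_i^2$. Each part is a shifted copy of $\mathbb R[t_1,t_2]/(t_1^{m_1},t_2^{m_2})$, with $m_i=(K+1)/2-\epsilon_i$. In this ring, multiplication by $(t_1+t_2)^j$ is bijective from degree $l$ to degree $l+j$ whenever $2l+j=m_1+m_2-2$. This is the strong Lefschetz property (Stanley, 1980). The condition is exactly $2l+\epsilon_1+\epsilon_2=K-1-j$, as required.

The harmonic sampling matrix $M_e$ is thus invertible. Take the ellipsoid $\{x:|M_ex|\le1\}$. Each harmonic response $R(g)M_eX$ is uniform on the unit ball, so the harmonic family is balanced. Since $M_e\pi_h=R(h)M_e$, the ellipsoid is also $H$-invariant. Lemma 4.4 therefore gives the sharp risk for the Fourier family as well.

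Both families have $r=K^2$. Their risks are asymptotic to the same constant times $(\rho/n)^{2s/(2s+r)}$, with $\rho=1/|G|$ for the harmonic basis and $\rho=1/|H|$ for the Fourier basis. The ratio of the required sample sizes tends to $|G|/|H|$. ∎
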